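# String classifiers based on local relatedness are hard to find, even for three binary strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higa, Inenaga, Bannai and Takeda proved that finding an optimal string classifier is NP-hard when relatedness is measured by *longest common substrings (LCStr)*, *longest common subsequences (LCSeq)*, or *window-accumulated longest common subsequences (wLCSeq)*. We strengthen these theorems to tight or nearly tight gap theorems over two letters. Our main result concerns LCSeq. Deciding whether a perfect classifier exists is NP-complete already for two positive strings and one negative string. For n positive and n negative strings, it is NP-hard to tell whether some classifier is correct on all 2n strings or none is correct on more than n + 1. Neither three strings nor n + 1 can be lowered unless P = NP. Under LCSeq and wLCSeq, the χ², entropy and Gini scores admit no approximation ratio at all. Under LCStr, with a perfect classifier promised, the threshold for quasi-polynomial time is (log n)^{1±o(1)}.

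## 1 Introduction

A basic task in pattern discovery is to find a rule that separates a positive set of strings from a negative set. Higa et al. [9] proposed rules in which a string p accepts every string whose relatedness to p reaches a threshold k. They proved that the best p is NP-hard to find under each of three measures. Their reductions use one specially designed score function, unboundedly many strings, and an alphabet that has four letters for LCStr and is unbounded otherwise. This leaves room for efficient algorithms on small samples, and for approximation algorithms for the usual statistical scores.

Some stronger statements follow from work on neighbouring problems. The hardness of shortest common non-subsequences [13] gives NP-hardness for LCSeq on two letters, with unboundedly many negative strings. For k = 1 a classifier is a disjunction of letters. Hence, over unbounded alphabets, accuracy 1/2 + ε is NP-hard to reach even when 1 − ε is attainable [7]. Comparing the subsequences that occur in the windows of two strings is NP-hard over three letters [11], which gives hardness for wLCSeq. Ordinary subsequence patterns are also hard to fit [2], but become easy when the number of examples is bounded (see [15]).

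We show that LCSeq classifiers are hard to find for just three binary strings, and that the hardness gap is the largest possible. The reduction must control every string p, of any length, using only three examples. It does so by forcing any classifier that accepts two positive strings to contain a part that can slide along the negative string.

We also treat the other two measures over two letters. For LCStr we give an encoding of a path-covering problem and combine it with known approximation techniques. For wLCSeq we give a short binary counterpart of the reduction in [11].

## 2 Preliminaries

### 2.1 Notations

Throughout, Σ is any fixed alphabet containing 0 and 1. A *k-gram* of a string is a substring of length k. We write lcstr(p, s) and lcseq(p, s) for the lengths of a longest common substring and a longest common subsequence of p and s. A *window* is a substring of length at most d, and wlcseq^d(p, s) is the maximum of lcseq(p, u) over the windows u of s.

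Logarithms are to base 2, and QP denotes deterministic quasi-polynomial time.

An instance of VERTEX COVER consists of a graph on {1, …, m} with a nonempty edge set E, and an integer 1 ≤ h ≤ m. It is NP-hard to decide whether some h vertices meet every edge [10].

### 2.2 Classifiers

Let δ be one of the three measures and let k be a positive integer. We say that p *accepts* s if δ(p, s) ≥ k, and that p *rejects* s otherwise. For a positive set S and a negative set T, let x_p and y_p be the numbers of strings that p accepts in S and in T. We call p *perfect* if x_p = |S| and y_p = 0. When |S| = |T| = n, the classifier p is correct on exactly n + x_p − y_p strings.

*Remark 1.* Under lcseq and wlcseq^d, letters that occur in no input string can be deleted from p without effect. So for binary inputs we may assume that p is binary.

## 3 Finding Good String Classifiers

### 3.1 Score Function

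Let |S| = |T| = n. We call a score function f on [0, n]² *regular* if it is convex, is zero when x = y, and is positive elsewhere. Convexity and f(0, 0) = 0 give

$$f(x,0)\le (x/n)\,f(n,0). \tag{1}$$

The χ² value equals (x − y)²/(x + y) + (x − y)²/(2n − x − y), with 0/0 = 0, and so it is regular. The decrease in the Gini index is proportional to it. The entropy information gain is regular as well, since mutual information is convex in the channel and vanishes exactly at independence.

### 3.2 Problem and Complexities

**Definition 1 (Best classifier under δ according to f [9]).**
**Input:** Finite sets S, T ⊆ Σ\* and a positive integer k, together with d if δ = wlcseq^d.
**Output:** A string p ∈ Σ\* maximizing f(x_p, y_p).

We begin with lcstr. A *labelled order* is a finite partially ordered set in which each element carries a subset of n labels. A chain *covers* the labels carried by its elements.

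Hardness of the following kind is essentially known. It goes back to the recursive composition of Halperin and Krauthgamer [8]; see [5, 6] for paths. We include a short deterministic proof of the form we need. Its base gadget follows the set cover reduction of [12].

**Lemma 1.** *From a 3CNF formula of size N and an integer H ≥ 2, one can construct a labelled order in time N^{O(H log H)} with the following properties. If the formula is satisfiable, some chain covers all labels. Otherwise every chain covers at most a fraction 40/H of them.*

*Proof.* We use the following consequence of the PCP theorem [3] and parallel repetition [14]. For 0 < γ ≤ 1/2, one can construct in time N^{O(log(1/γ))} a bipartite graph with edge set F, answer sets A and B for the left and right vertices, and maps π_e : A → B for e ∈ F. An assignment of answers satisfies e if π_e maps its left answer to its right answer. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a fraction γ can. We take γ = 1/(2H²).

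Identify B with a set of nonzero vectors of GF(2)^r, where r = ⌈log(|B| + 1)⌉. Order the vertices linearly. The elements of the base order V are the pairs (vertex, answer), and one is below another if its vertex is strictly earlier. Chains are thus partial assignments.

The label set is Ω = F × GF(2)^r. For e = (u, v), the label (e, ξ) is carried by (u, a) if ⟨ξ, π_e(a)⟩ = 0, and by (v, b) if ⟨ξ, b⟩ = 1.

Order V^j lexicographically. Let (v₁, …, v_j) carry (ω₁, …, ω_j) ∈ Ω^j if each v_i carries ω_i. The output is V^H. A satisfying assignment C covers Ω, and then the chain C^H covers Ω^H.

Suppose the formula is unsatisfiable. We show by induction on j ≤ H that any c ≥ 0 chains of V^j together cover at most a fraction

$$\frac{2c}{c+1+j/20}$$

of Ω^j. The case c = 1, j = H proves the lemma.

The case j = 0 is immediate. Let j ≥ 1 and α = 1 + (j − 1)/20. The claim is trivial unless 1 ≤ c < α + 1/20, so we may assume 1 ≤ c ≤ min{H, 2α}.

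Extend the first coordinates of each chain to a full assignment. Let Z(ω) ≤ 2c count, with multiplicity, the elements of these c assignments that carry ω. The covered labels beginning with ω are accounted for by Z(ω) chains of V^{j−1}. By induction, the covered fraction is at most 2·E[Z/(Z + α)], where ω is uniform.

Fix an edge e. Let μ(b) count its c left answers that project to b, and let μ′(b) count its c right answers equal to b. Then

$$Z(e,\xi)=c+\tfrac12\sum_{b}(\mu(b)-\mu'(b))(-1)^{\langle \xi,b\rangle}.$$

Over ξ, this has mean c and variance ¼ Σ_b (μ(b) − μ′(b))². The variance is at least c/2 when μ and μ′ have disjoint supports. If the supports meet, then e is satisfied by the left part of one assignment combined with the right part of one assignment. This happens for at most a fraction c²γ ≤ 1/2 of the edges. Hence E[Z] = c and Var[Z] ≥ c/4.

Now take expectations in the identity

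$$\frac{Z}{Z+\alpha}=\frac{c}{c+\alpha}+\frac{\alpha(Z-c)}{(c+\alpha)^2}-\frac{\alpha(Z-c)^2}{(c+\alpha)^2(Z+\alpha)}.$$

Since Z + α ≤ 5α, we obtain

$$\mathrm E\Big[\frac{Z}{Z+\alpha}\Big]\le\frac{c}{c+\alpha}-\frac{c}{20(c+\alpha)^2}\le\frac{c}{c+\alpha+1/20}.$$

This completes the induction. □

**Theorem 1.** *Let δ = lcstr and 0 < ε < 1. For inputs with |S| = |T| = n, it is NP-hard to distinguish the following cases.*

- *A perfect classifier exists.*
- *Every p has either x_p = y_p = n, or y_p = 0 and x_p ≤ εn.*

*If εn is replaced by n/(log n)^{1−ε}, the cases cannot be distinguished in quasi-polynomial time unless NP ⊆ QP.*

*Proof.* Take a labelled order V with at least two elements and with labels 1, …, n. Number its elements with r = ⌈log |V|⌉ bits. The *name* c_v of v is 1110 followed by its number, with each 0 written as 10110 and each 1 as 11010. Names have length b = 4 + 5r. A concatenation of names contains no 00, and contains 111 only where a name starts.

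Call a string *legal* if it is a substring of some c_{v₁} ⋯ c_{v_j} with v₁ ⪯ ⋯ ⪯ v_j. The *core* of a string is obtained by removing its first and last letters. Let k = 2b + 2, and put

$$U=00\,u_1\,00\,u_2\,00\cdots u_M\,00,$$

where u₁, …, u_M are all the strings in Σ^k whose cores are illegal. Every k-gram of U contains 00 or the core of some u_j, and is therefore illegal.

Let g_v be the k-gram of c_v c_v c_v that begins three letters before the second name. For 1 ≤ i ≤ n, the negative and positive strings are

$$t_i=0^iU,\qquad s_i=0^{n+i}\,U\prod_{v\text{ carries }i}(g_v\,00).$$

These strings are distinct, and the construction is polynomial in |V| and n.

If p shares a k-gram with U, then x_p = y_p = n. Suppose it does not. Then every k-gram of p has a legal core. A k-gram of t_i or s_i that starts before U has a core beginning with 00, so it does not occur in p. In particular y_p = 0.

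If p accepts s_i, the shared k-gram must therefore end after U. Its core avoids 00, and so lies within 0g_v0 for some v carrying i. The core omits at most four letters at either end of 0g_v0, and hence contains c_v. Thus c_v occurs in the core q of p.

All 2b-grams of q are legal. So whenever a name c_u in q is followed by at least b letters, the next b letters form a name c_v with u ⪯ v. Starting from the first name in q, we see that the elements named in q form a chain. Consequently x_p is at most the number of labels covered by one chain.

Conversely, let v₁ ≺ ⋯ ≺ v_j cover all labels. The string c_{v₁}³ ⋯ c_{v_j}³ is legal, so it shares no k-gram with U. It also contains every g_{v_i}, so it is perfect.

The first assertion follows from Lemma 1 with H = ⌈40/ε⌉. For the second, take H = ⌈log N⌉^a with an integer a ≥ 1/ε. The reduction then takes quasi-polynomial time, and log n = O(H^{1+1/a} log H). Hence H/40 ≥ (log n)^{1−ε} for large N. □

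The next theorem is our main result. Section 4 is devoted to its proof.

**Theorem 2.** *Let δ = lcseq. The following statements hold for binary input strings.*

1. *Deciding whether a perfect classifier exists is NP-complete for |S| = 2 and |T| = 1.*
2. *For |S| = |T| = n, it is NP-hard to distinguish the case that a perfect classifier exists from the case that 0 ≤ x_p − y_p ≤ 1 for every p.*
3. *For |S| = |T| = n, it is NP-hard to distinguish the case that (x_p, y_p) = (n, 1) for some p from the case that x_p = y_p for every p.*

*In parts 2 and 3, n ≥ 2 may be any constant, or may be given in unary.*

With windows, the gap can be made total. For three letters this is essentially due to Kosche et al. [11], from whom we take the idea of isolating gadgets by long separators.

**Theorem 3.** *Let δ = wlcseq^d and n ≥ 1. For binary inputs with |S| = |T| = n, it is NP-hard to distinguish the case that a perfect classifier exists from the case that x_p = y_p for every p.*

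*Proof.* We reduce from VERTEX COVER. Let L = m + 2, k = m + 1 + hL, g = 1(0^L 1)^m and d = |g|. For an edge e, obtain g_e from g by deleting one zero from the v-th run of zeros for each v ∈ e. Put

$$t=0^d\prod_{e\in E}(g_e\,0^d),\qquad s=t\,g.$$

Let S = {0^j s | 1 ≤ j ≤ n} and T = {0^j t | 1 ≤ j ≤ n}. The leading zeros create no new windows, so it suffices to consider s and t.

Let K be a cover of size h. Take p = 1 0^{z₁} 1 ⋯ 0^{z_m} 1, where z_v = L for v ∈ K and z_v = 0 otherwise. Then |p| = k and p is a subsequence of g, so p accepts s. A window of t contains ones from at most one g_e, and p begins and ends with 1. So if p accepted t, it would be a subsequence of some g_e, with all ones matched. This is impossible because K meets e.

Suppose there is no such cover. Every window of t is a window of s, and any other window of s lies in its suffix 0^d g. Embed a string of length k in such a window. As k < (h + 1)L, at most h of the zero runs of g are used completely. So some edge e has an unused zero in both of its runs. Deleting these two zeros gives an embedding in a window of 0^d g_e, which is a window of t. Hence s and t are accepted by the same classifiers. □

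**Corollary 1.** *Let f be regular. Unless P = NP, no polynomial-time algorithm achieves any finite approximation ratio under lcseq or wlcseq^d, or any constant ratio under lcstr. Unless NP ⊆ QP, no quasi-polynomial-time algorithm achieves ratio (log n)^{1−ε} under lcstr.*

*Proof.* In Theorem 2(3) and Theorem 3, the optimum is positive in the first case and zero in the second. For lcstr, apply (1) to Theorem 1, using ε/2 for the last assertion. □

### 3.3 Matching Algorithms

Standard techniques show that Theorem 2 is best possible and that Theorem 1 is nearly so. We use the equivalence test for weighted automata [16] and the recursive greedy method of Chekuri and Pál [5].

**Theorem 4.**

1. *Under lcseq, the existence of a perfect classifier is decidable in polynomial time if |S| = 1 and |T| is bounded.*
2. *Under lcseq, if |S| = |T| ≥ 1 and a perfect classifier exists, then some p with x_p ≠ y_p can be found in polynomial time.*
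3. *Under lcstr, if |S| = n ≥ 1 and a perfect classifier exists, then some p with y_p = 0 and x_p ≥ n/(1 + ⌈log n⌉) can be found in quasi-polynomial time.*

*Proof.* We may assume that k is at most the length of a longest input string. The subsequences of a string s are recognized by the greedy automaton with |s| + 2 states. If p is perfect under lcseq, then a length-k common subsequence w of p and a positive string has x_w ≥ 1 and y_w = 0.

(1) Search for such a w in the product of these automata and a length counter.

(2) Let **v**(w) be the concatenation of the indicator vectors of the states reached on w in all the automata. For each letter a, the vector **v**(wa) is a fixed linear function of **v**(w). For j = 0, …, k, Gaussian elimination therefore maintains a set of strings of length j whose vectors form a basis of the span of {**v**(w) | w ∈ Σ^j}. On Σ^k, the difference x_w − y_w is a linear function of **v**(w), and it is not identically zero. So it is nonzero on a basis string.

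(3) Let V consist of the k-grams that occur in S but not in T, each labelled by the positive strings containing it. Write u ⪯ v if some string with prefix u and suffix v avoids all k-grams of T. This preorder, together with connecting strings, is computed by reachability in the Aho–Corasick automaton of the input k-grams. Every chain yields a classifier with y_p = 0 that accepts all the strings covered by the chain. A perfect classifier yields a chain of at most n elements covering S.

Given u ⪯ v and a set of labels already covered, we find a chain between u and v recursively. At depth 0, take the element with the most new labels. At depth j, try every w with u ⪯ w ⪯ v. Recurse on (u, w), add the labels found to the covered set, and recurse on (w, v). Keep the best result.

We claim that this gains at least 1/(j + 1) times as many new labels as any chain of at most 2^j elements between u and v. Split such a chain at its middle element w, and let its halves have o₁ and o₂ new labels. By induction the two calls gain g₁ ≥ o₁/j and g₂ ≥ (o₂ − g₁)/j. Hence (j + 1)(g₁ + g₂) ≥ o₁ + o₂, as claimed. Running depth ⌈log n⌉ for all pairs u ⪯ v takes quasi-polynomial time. □

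Part 1 shows that three strings are needed in Theorem 2(1). By part 2, unless P = NP, the condition 0 ≤ x_p − y_p ≤ 1 in Theorem 2(2) cannot be narrowed to x_p = y_p, and the single error in Theorem 2(3) cannot be removed. This is the sense in which the bound n + 1 is optimal.

## 4 Hardness under lcseq

Take an instance of VERTEX COVER and an integer n ≥ 2. We construct a threshold k and binary strings t, s₁, …, s_n. If there is a cover of size h, some classifier will accept every s_i and reject t. If there is none, a classifier that rejects t will accept at most one s_i.

We use the following parameters, all polynomial in m and n:

$$
\begin{aligned}
&\eta=2h+2, && X=hm+\eta, && Y=(h+1)X,\\
&P=m+1, && J=(h+1)|E|, && Q=nJ,\\
&\Lambda=2Q^3+Q,\quad && D=2Y\Lambda+\eta,\quad && R=(n+1)DP.
\end{aligned}
$$

The threshold is k = R + ν, where

$$\nu=Y+h(X+m)=2Y-\eta=2Y(1-1/X). \tag{2}$$

A *block* is a string 0^{c₀} 1 0^{c₁} 1 ⋯ 0^{c_m} 1, and has P ones. Its run 0^{c_v} is its *gap of type v*. A gap of type 0 is *full* if its length is Y. A gap of type v ≥ 1 is *full* if its length is X + v. A gap is *short* if it has one zero fewer than a full gap of its type. We use two kinds of blocks.

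- In a *plain block*, the gap of type 0 is short and all other gaps are full.
- In a *test block for the edge {u, v}*, the gaps of types u and v are short and all other gaps are full.

Let

$$t=B_0B_1\cdots B_{(n+1)D-1}\,0^k,$$

where the test blocks are those with indices

$$b_q=\lceil q/J\rceil D+2Qq^2+q\qquad(1\le q\le Q),$$

and all other blocks are plain. For each 1 ≤ i ≤ n, exactly J test blocks have indices in [iD + 1, iD + Λ]. We assign h + 1 of them to each edge.

The string t has R ones. Counting the final run 0^k, it has R + 1 gaps, each of length at least X.

Block iD is plain, and we call its gap of type 0 *site i*. The string s_i is obtained from t by making site i full. The string s\* is obtained by making all n sites full.

We first record that the indices b_q form a Sidon set, by the usual quadratic construction.

**Lemma 2.** *For each integer τ ≠ 0, there is at most one b such that blocks b and b + τ are both test blocks.*

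*Proof.* Let τ = b_q − b_{q′}. The number 2Q(q² − q′²) + (q − q′) is congruent to τ modulo D and has absolute value less than D/2, so τ determines it. Reducing it modulo 2Q determines q − q′, which is nonzero and has absolute value less than Q. This in turn determines q² − q′², and hence q and q′. □

**Lemma 3.** *If the graph has a vertex cover of size h, then some p accepts every s_i and rejects t.*

*Proof.* Let K be the cover. Put z_v = X + v for v ∈ K and z_v = 0 otherwise. Let ρ = Σ_{v∈K}(m − v), so that ρ ≤ X. Define

$$z=0^{\rho}\,1\,0^{Y}\,1\,0^{z_1}\,1\cdots1\,0^{z_m},\qquad p=1^{nDP}\,z\,1^{R}.$$

The string z has P ones and, by (2), exactly ν zeros.

Consider the subsequence 1^{iDP−1} z 1^{R−iDP+1−P} of p. It has length k and contains R ones. Match these with the ones of s_i. Then 0^ρ falls in the gap just before site i, 0^Y falls in site i, and 0^{z_v} falls in the gap of type v of block iD. Every run fits, so p accepts s_i.

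Suppose that p and t have a common subsequence of length k = R + ν. It must use all ν zeros of p and all R ones of t. So each run of zeros of p goes into a single gap of t.

The run 0^Y is preceded in p by nDP + 1 < R ones, so it does not go into the final gap. Since X + m < Y, it must fill the gap of type 0 of a test block. Let v ∈ K lie on the edge of that block.

There are v ones between 0^Y and 0^{z_v} in p. Hence 0^{z_v} goes into a gap of type at most v in the same block. But the gap of type 0 is already filled, and the gaps of types 1, …, v have lengths at most X + v − 1. This is a contradiction. □

For the converse we must handle arbitrary strings p. The first step is to bound their number of zeros.

**Lemma 4.** *If a binary string p with |p| ≥ k rejects t, then p has fewer than 2Y zeros.*

*Proof.* Suppose otherwise. Since k ≥ 2Y, there is a subsequence w of p of length k with ζ ≥ 2Y zeros. Split w1 into k − ζ + 1 pieces of the form 0^a 1. Such a piece embeds in max{1, ⌈a/X⌉} ≤ 1 + a/X copies of 0^X 1. By (2), the total number of copies is at most

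$$k+1-\zeta(1-1/X)\le k+1-\nu=R+1.$$

So w is a subsequence of (0^X 1)^R 0^X, and hence of t. Thus p accepts t, a contradiction. □

To move parts of an embedding, we describe embeddings in common coordinates. Number the gaps and ones of t alternately by *slots* 0, 1, …, 2R, so that gaps are even and ones are odd. Block b occupies the slots from 2bP to 2(b + 1)P − 1. The same numbering applies to each s_i and to s\*.

A *placement* of a binary string w is a nondecreasing map from its positions to slots that sends zeros to even slots and ones to distinct odd slots. The *load* of a gap is the number of zeros sent to it. Then w is a subsequence of t, s_i or s\* exactly when it has a placement in which no load exceeds the length of the corresponding gap. A gap of a block is *saturated* if its load equals the full length for its type.

**Lemma 5.** *Suppose the graph has no vertex cover of size h. If p accepts s_i and s_j with i < j, then p accepts t.*

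*Proof.* We may assume that p is binary. Suppose that p rejects t. By Lemma 4, p has fewer than 2Y zeros.

Fix a matching of k letters of p with s_i, and another with s_j. The first saturates site i, since otherwise its placement would fit t. Likewise the second saturates site j. Each site thus receives Y zeros of p. Hence some zero of p, which we call o, is sent to site i by the first matching and to site j by the second.

Let w be the subsequence given by the first matching, with its placement. We shall move the part of w around o to the right by a whole number of blocks.

*Step 1: spare ones to the left of o.* The second matching uses more than k − 2Y = R − η ones of s_j. Since jDP ones precede site j, the string p has more than jDP − η ones before o. The first matching uses at most iDP of them. So it leaves more than DP − η ≥ 2YΛP of them unused.

The string p has at most 2Y maximal runs of ones. Therefore some run I to the left of o contains at least ΛP ones that w does not use.

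*Step 2: room to the right of o.* The D − 1 blocks strictly between blocks iD and (i + 1)D contain 2Y disjoint stretches of Λ consecutive blocks. As w has fewer than 2Y zeros, one stretch receives no zero. Let it consist of the blocks β, …, β + Λ − 1.

*Step 3: the distance to move.* Fewer than Y = (h + 1)X zeros of w lie outside site i. So apart from site i there are at most h saturated gaps, and none of them has type 0.

Let K be the set of types v ≥ 1 that are saturated in block iD. Since |K| ≤ h, some edge e is disjoint from K.

There are at most h integers τ ≠ 0 for which block iD + τ contains a saturated gap. There are h + 1 test blocks for e with indices in [iD + 1, iD + Λ]. By Lemma 2, one of them has an index b such that b + τ is not the index of a test block for any of these τ. Put λ = b − iD, so that 1 ≤ λ ≤ Λ. We have:

> (∗) If a saturated gap is moved λ blocks to the right and lands in a block of t, then it lands on a full gap.

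Indeed, block iD lands on a test block for e, in which type 0 and all types in K are full. Every other saturated gap has type at least 1 and lands in a plain block.

*Step 4: the move.* Write w = w₁w₂w₃w₄, where

- w₁ consists of the letters taken from p before the run I;
- w₂ consists of the remaining letters placed before block β;
- w₃ consists of the letters placed in the blocks β, …, β + λ − 1;
- w₄ is the rest.

The letter o belongs to w₂. By Step 2, w₃ consists of at most λP ones and no zeros. By Step 1, the string

$$w'=w_1\,1^{\lambda P}\,w_2\,w_4$$

is a subsequence of p. Its length is at least k.

Let σ be the slot of the last letter of w₁, or 0 if w₁ is empty. Leave w₁ and w₄ in their slots. Put the new ones in the λP odd slots of the interval (σ, σ + 2λP], and add 2λP to every slot of w₂.

The new slots of w₂ are at least σ + 2λP. Equality is possible only when σ is even, since no two letters share an odd slot. These slots are also less than 2(β + λ)P, whereas those of w₄ are at least 2(β + λ)P. So we have a placement of w′, and no gap receives zeros from two of w₁, w₂, w₄.

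It remains to compare the loads with the gaps of t. The unmoved zeros fit s_i, which differs from t only at site i. At most Y − 1 of them remain there, because o has moved. So they fit t.

The moved zeros of each gap arrive at a gap of the same type. If the original gap was not saturated, they fit even a short gap. If it was saturated, they fit by (∗).

Hence w′ is a subsequence of t, contradicting the assumption that p rejects t. □

*Proof of Theorem 2.* The construction takes polynomial time. Note that t is a subsequence of every s_i, and every s_i is a subsequence of s\*. Since t ends with 0^k, all the strings t0^j are accepted by the same classifiers as t.

(1) Take n = 2, S = {s₁, s₂} and T = {t}. By Lemmas 3 and 5, a perfect classifier exists if and only if there is a cover of size h. For membership in NP, keep only those letters of a perfect classifier that are used in one length-k matching with each positive string. The result is still perfect and has length at most k|S|.

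(2) Take S = {s₁, …, s_n} and T = {t0^j | 1 ≤ j ≤ n}. If a cover exists, Lemma 3 gives a perfect classifier. Suppose none exists. If p accepts t, then x_p = y_p = n. If p rejects t, then y_p = 0, and x_p ≤ 1 by Lemma 5.

(3) In the preceding instance, replace one negative string by s\*. If a cover exists, Lemma 3 gives (x_p, y_p) = (n, 1). Suppose none exists. If p accepts t, then x_p = y_p = n. If p rejects s\*, then x_p = y_p = 0.

In the remaining case p accepts s\* and rejects t, so y_p = 1. By Lemma 4, a length-k matching of p with s\* saturates at most one site, and therefore fits some s_i. Thus x_p ≥ 1, and Lemma 5 gives x_p = 1. □

## 5 Discussions

The three measures, all NP-hard by [9], differ sharply when a perfect classifier is promised. Under lcstr, a difference x_p − y_p of order n/log n can be reached in quasi-polynomial time, and little more is possible unless NP ⊆ QP. Under lcseq, polynomial time guarantees |x_p − y_p| ≥ 1 but not |x_p − y_p| ≥ 2, unless P = NP. Under wlcseq^d, even a nonzero difference is NP-hard to obtain. For the two subsequence measures, therefore, no pruning rule can yield a polynomial worst-case bound unless P = NP, even on three binary strings.

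Our reductions let k grow, and this is unavoidable. For fixed k and Σ there are only finitely many inequivalent classifiers, since a classifier is determined by its substrings or subsequences of length k. For lcstr, we have not closed the gap between (log n)^{1−ε} and log n.
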